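# Realizing Only the Feasible Policies Suffices for Local Planning in Constrained MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Planning guarantees for $q_\pi$-realizable constrained Markov decision processes (CMDPs) ask a feature map to represent the action-values of every policy, including those that the constraints forbid. We ask whether it is enough to represent the feasible policies. We prove that features which fit the feasible policies with error $\omega$ fit all policies with error $O(\omega\zeta^{-1}(1-\gamma)^{-2})$, where $\zeta$ is Slater's constant and $\gamma$ is the discount factor. This bound is independent of the number of constraints and of the feature dimension $d$, and it is tight up to an absolute constant. A refinement yields a local-access planner that, under the weaker assumption, returns an $\epsilon$-optimal policy satisfying $m$ constraints after $\tilde O(md^2\zeta^{-2}\epsilon^{-2}(1-\gamma)^{-8})$ queries. The planner tolerates misspecification proportional to $\zeta$. Conversely, once $\omega$ is a large constant multiple of $\zeta$, even approximate feasibility can require $\exp(\Omega(\sqrt d))$ queries.

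## 1 Introduction

Constraints let the designer of a reinforcement learning system rule out unacceptable behaviour without folding every concern into one reward (Altman, 2021). When the state space is large, the resulting CMDP has to be solved with function approximation. Tian, Yang and Szepesvári (2024) gave the first polynomial query bound for this task under $q_\pi$-realizability, using a simulator that can be reset to previously seen states.

Their assumption takes no account of the constraints. Features for a driving task must predict the value of a reckless driver as accurately as that of a careful one. Yet features are likely to be designed and validated on acceptable behaviour. This leads to our question: *what is lost if only the feasible policies are realizable?*

One might expect a great deal to be lost. Realizability of the optimal policy alone permits exponential lower bounds (Weisz et al., 2021), and realizability of a restricted policy class permits computational hardness (Karimi and Tan, 2025). With several constraints, the feasible policies need not even be close to optimal for any nonconstant combination of the constraint functions. For example, constraints on $c$ and $1-c$ can confine the value of $c$ to a thin interval in the middle of its range.

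We show that the loss is governed by Slater's constant. Our contributions are the following.

- **The exact order of the loss.** Realizability of the feasible policies implies realizability of all policies, with the error and the weight norm multiplied by $O(\zeta^{-1}(1-\gamma)^{-2})$. This holds for any number of constraints, and one constraint already attains the factor.
- **A planner under the weaker assumption.** It violates no constraint and uses $\tilde O(\epsilon^{-2})$ queries, compared with $\tilde O(\epsilon^{-3})$ in Tian et al. (2024). The misspecification it tolerates is linear in $\zeta$, where theirs is quadratic.
- **A lower bound.** The requirement that $\omega/\zeta$ be small cannot be removed, even if a constant constraint violation is allowed.

## 2 Related works

For unconstrained $q_\pi$-realizable MDPs, Du et al. (2020) and Lattimore et al. (2020) studied planning with a generative model. Yin et al. (2022) and Weisz et al. (2022) treated local access. Our planning subroutine adapts CAPI-QPI-Plan from the latter work.

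For CMDPs, Vaswani et al. (2022) determined the tabular sample complexity. For linear CMDPs with a generative model, Liu et al. (2025) proved strict-feasibility bounds of $\tilde O(d^2\zeta^{-2}\epsilon^{-2}(1-\gamma)^{-6})$ and $\Omega(d^2\zeta^{-2}\epsilon^{-2}(1-\gamma)^{-5})$. Under $q_\pi$-realizability with one constraint, Tian et al. (2024) use $\tilde O(d^2\zeta^{-6}\epsilon^{-3}(1-\gamma)^{-14})$ queries, provided that $\omega\lesssim\epsilon\zeta^2(1-\gamma)^3/\sqrt d$. All of these models represent the infeasible policies too.

The closest structural result is due to Weisz et al. (2023). They show that a $q_\pi$-realizable MDP becomes linear once states with nearly equal action-values are skipped. Their proof randomizes between good and bad actions to produce prescribed value differences. Zheng (2026) uses a single such witness policy to realize stopped returns. We borrow this idea. Both works assume that every policy is realizable, so any witness will do. Our difficulty is to find witnesses that satisfy all the constraints.

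Karimi and Tan (2025) introduced realizability over a subset of policies and proved hardness for greedy and softmax classes. We know of no earlier result for the subset defined by a CMDP's own constraints. Our lower bound uses the hidden action and nearly orthogonal features of Weisz et al. (2021) and Wang et al. (2021), with new transitions that make every feasible policy realizable.

## 3 Problem formulation

### Constrained MDP

The state space $\mathcal S$ is countable, the action set $\mathcal A$ is finite, $P$ is the transition kernel and $s_0$ is the initial state. Let $\gamma\in(0,1)$ and $H=1/(1-\gamma)$. The reward $c_0$ and the constraint functions $c_1,\dots,c_m$ map $\mathcal S\times\mathcal A$ to $[0,1]$. The thresholds are $b_1,\dots,b_m\ge0$.

Policies are stationary and possibly randomized unless stated otherwise. A *mixture policy* draws one of finitely many policies at time zero and follows it. We write $v^j_\pi$ and $q^j_\pi$ for the discounted values of $c_j$. The *slack* $u(\pi)\in\mathbb R^m$ has coordinates
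$$u_j(\pi)=v^j_\pi(s_0)-b_j,$$
and $\pi$ is *feasible* if $u(\pi)\ge0$. Let $\mathrm{OPT}$ be the supremum of $v^0_\pi(s_0)$ over feasible mixture policies.

We assume Slater's condition: some policy $\sigma$ has $u_j(\sigma)\ge\zeta>0$ for all $j$. In particular, $\zeta\le H$. The planner knows $\zeta$ but not $\sigma$.

Let $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ satisfy $\|\phi(s,a)\|_2\le1$. For $B>0$ and $\omega\ge0$, define
$$\mathcal R=\{q:\ \|q-\langle\phi,w\rangle\|_\infty\le\omega\text{ for some }w\text{ with }\|w\|_2\le B\}.$$
Thus $q\in\kappa\mathcal R$ means that $q$ is represented with error $\kappa\omega$ and weight norm $\kappa B$.

**Assumption 1 (feasible realizability).** *For every feasible policy $\pi$ and every $j\in\{0,\dots,m\}$, we have $q^j_\pi\in\mathcal R$.*

Deleting the word "feasible" gives the usual $q_\pi$-realizability assumption.

A local-access planner may query any action at $s_0$ or at a state returned by an earlier query. It receives the values of $c_0,\dots,c_m$, a sampled next state and that state's features. An output $\bar\pi$ with $v^0_{\bar\pi}(s_0)\ge\mathrm{OPT}-\epsilon$ achieves **strict-feasibility** if $u(\bar\pi)\ge0$, and **relaxed-feasibility** if $u(\bar\pi)\ge-\epsilon$.

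### Notations

For $\xi\in\mathbb R^{m+1}$, the functions $v^\xi_\pi,q^\xi_\pi$ are the values of $\sum_j\xi_jc_j$, and $v^\xi_*,q^\xi_*$ are its unconstrained optimal values. Vectors in $\mathbb R^m$ are extended by $\xi_0=0$. The probability simplex in $\mathbb R^m$ is $\Theta$.

We write $q(s,\pi)=\sum_a\pi(a|s)q(s,a)$, and $P_\pi$ for the state transition kernel of $\pi$. For a bounded $g:\mathcal S\to\mathbb R$, let $\mu_\pi(g)=((I-\gamma P_\pi)^{-1}g)(s_0)$. Products and inequalities of functions are pointwise. The notation $\tilde O$ suppresses logarithmic factors.

## 4 Feasible realizability implies $q_\pi$-realizability

### 4.1 The inflation factor

Throughout, $C_1=5\cdot10^4$. We have not optimized constants. The proofs for this section are in Appendix A.

**Theorem 1.** *Under Assumption 1, every policy $\pi$ and every $j\in\{0,\dots,m\}$ satisfy*
$$q^j_\pi\in\Big(1+\frac{C_1H^2}{\zeta}\Big)\mathcal R .$$

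**Proposition 1.** *For every $\gamma\in(0,1)$ and $\zeta\in(0,H/2]$, there is a CMDP with one constraint that satisfies Assumption 1 with $\omega=\zeta/H$, in which some policy $\pi$ has*
$$\inf_w\|q^1_\pi-\langle\phi,w\rangle\|_\infty=\frac{\gamma H^2}{4\zeta}\,\omega .$$

**Remark 1:** If $\omega=0$, exact realizability of the feasible policies is equivalent to exact realizability of all policies, up to the change in $B$.

**Remark 2:** The proof uses only that $\mathcal R$ is convex, symmetric and closed under pointwise convergence. Theorem 1 therefore holds for every such function class.

### 4.2 A smaller factor for good policies

Inserting Theorem 1 into a Lagrangian method costs two factors of $1/\zeta$ in the misspecification, one from the theorem and one from the multipliers. The following refinement removes one of them.

**Theorem 2.** *Suppose Assumption 1 holds. Let $f\in\mathbb R_+^{m+1}$ have $\|f\|_1\le1$, and suppose that $v^f_*(s_0)-v^f_{\pi'}(s_0)\le G$ for every feasible policy $\pi'$. If $\Delta\in(0,H]$ and $\|v^f_*-v^f_\pi\|_\infty\le\Delta$, then*
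$$q^f_\pi\in\Big(1+\frac{C_1H(G+H\Delta)}{\zeta}\log_2\frac{4H}{\Delta}\Big)\mathcal R .$$

The policy $\pi$ in Theorem 2 may violate the constraints by any amount.

### 4.3 Building feasible witnesses

Mixing the occupancy measures of $\pi$ and $\sigma$ produces feasible policies. However, values along this path need not be linear at states other than $s_0$, so they cannot simply be extrapolated.

We instead construct a feasible *anchor* that follows $\pi$ except at states where switching to $\sigma$ has a substantial effect. At those states, we adjust the switching probability to add a prescribed function to the value of one combination $\xi$ of the constraints. We choose $\xi$ to dominate each other combination on most of the relevant states. A fixed-point argument then makes the adjusted policy satisfy all the constraints together. This choice of $\xi$ is what removes the dependence on $m$.

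## 5 Shrinking-CAPI-CMDP, a local-access algorithm

Given $\epsilon,\delta\in(0,1]$, set
$$U=\frac{2H}\zeta,\qquad W=1+U,\qquad \epsilon'=\frac{\epsilon}{10W},\qquad \iota=\log_2\frac{4H}{\epsilon'},\qquad \omega_0=\frac{\epsilon\zeta}{10^8H^3\iota},$$
$$\alpha=\frac{\omega_0^2}{B^2},\qquad \tilde d=4d\ln\Big(1+\frac4\alpha\Big),\qquad \eta=\frac{\epsilon'}{16H(1+\sqrt{\tilde d})},\qquad N=\Big\lceil3m\ln\frac{2H}{\epsilon'}\Big\rceil .$$
Let $\Delta_k=H(1-\frac1{2H})^k$, and let $K$ be the first index with $\Delta_K\le\epsilon'$. Finally, set
$$\delta'=\frac{\delta}{N(K+2)(\tilde d+1)},\qquad T=\Big\lceil H\ln\frac{3H}\eta\Big\rceil,\qquad n=\Big\lceil\frac{5H^2}{\eta^2}\ln\frac{2(m+1)}{\delta'}\Big\rceil .$$

### 5.1 A dual cutting-plane approach

Let $L(\pi,\lambda)=v^0_\pi(s_0)+\langle\lambda,u(\pi)\rangle$ and $\Lambda=\{\lambda\in\mathbb R^m_+:\|\lambda\|_1\le U\}$. The outer loop is the classical centre-of-gravity method. Cutting planes have also been applied to CMDP duals by Gladin et al. (2023).

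**Algorithm 1: Shrinking-CAPI-CMDP**

1. Set $\Lambda_1=\Lambda$.
2. For $i=1,\dots,N$, stopping early if $\Lambda_i$ is empty:
   - Let $\lambda^i$ be the centroid of $\Lambda_i$, and obtain $(\pi^i,y^i)$ from Respond$(\lambda^i)$.
   - Define $\hat L_i(\lambda)=y^i_0+\sum_{j=1}^m\lambda_j(y^i_j-b_j-\epsilon/U)$.
   - Set $\Lambda_{i+1}=\{\lambda\in\Lambda_i:\hat L_i(\lambda)<\hat L_i(\lambda^i)\}$.
3. Find a probability vector $x$ maximizing $\min_{\lambda\in\Lambda}\sum_ix_i\hat L_i(\lambda)$. Return the mixture $\bar\pi$ that draws $\pi^i$ with probability $x_i$.

### 5.2 Core set and policy updates

Respond maintains a list $\mathcal C=(z_1,z_2,\dots)$ of state-action pairs. Write $V(\mathcal C)=\alpha I+\sum_{z\in\mathcal C}\phi(z)\phi(z)^\top$. A pair $z$ is *covered* if $\|\phi(z)\|_{V(\mathcal C)^{-1}}\le1$. The set $\mathrm{Cov}(\mathcal C)$ consists of the states whose pairs are all covered. It grows with $\mathcal C$.

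Let $f=(1,\lambda)/W$. The subroutine fills a table with entries $y_k(i)\in[0,H]^{m+1}$, for $0\le k\le K$ and $0\le i\le|\mathcal C|$. The table defines deterministic policies $\pi_k$ on $\mathrm{Cov}(\mathcal C)$ as follows.

The policy $\pi_0$ plays a fixed default action. For a covered state $s$, take the shortest prefix of $\mathcal C$ that covers $s$. Let $Q_k(s,\cdot)$ be the ridge regression prediction, with regularizer $\alpha$, from the data $(\phi(z_i),\langle f,y_k(i)\rangle)$ in this prefix. With ties broken in a fixed order, set
$$\pi_{k+1}(s)=\begin{cases}\arg\max_aQ_k(s,a)&\text{if }\max_aQ_k(s,a)>Q_k(s,\pi_k(s))+\dfrac{\Delta_k}{4H},\\[4pt] \pi_k(s)&\text{otherwise.}\end{cases}\tag{1}$$
Entries are never overwritten, so $\pi_k(s)$ never changes once it is defined.

**Algorithm 2: Respond$(\lambda)$**

1. Starting from an empty $\mathcal C$, append uncovered pairs $(s_0,a)$ one at a time until $s_0$ is covered.
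2. While an entry is missing, choose a missing $y_k(i)$ with the smallest $k$ and make a *measurement*:
   - Run $n$ rollouts of $\pi_k$ of length $T$. Start from $z_i$ if $i\ge1$, and from $(s_0,\pi_k(s_0))$ if $i=0$.
   - If a rollout reaches an uncovered state, append one uncovered pair at that state to $\mathcal C$ and abandon the measurement.
   - Otherwise, store the mean discounted returns of $c_0,\dots,c_m$ in $y_k(i)$.
3. Choose $k$ maximizing $\langle f,y_k(0)\rangle$. Return $\pi_k$, extended by the default action, together with $y_k(0)$.

### 5.3 Differences from CAPI-QPI-Plan

The confident update, the core set and the freezing of earlier decisions come from Weisz et al. (2022). We make two changes. First, the threshold in (1) shrinks with $k$, because by Theorem 2 each improvement makes the next policy easier to represent. Second, we return the best iterate. The accuracy guarantee may lapse once an iterate has Lagrangian value above $2H$, but such an iterate is already good enough for the outer loop.

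## 6 Shrinking-CAPI-CMDP satisfies strict-feasibility

The proofs for this section are in Appendix B.

**Lemma 1.** *Suppose Assumption 1 holds with $\omega\le\omega_0/(1+\sqrt{\tilde d})$. With probability at least $1-\delta$, every call Respond$(\lambda)$ made by Algorithm 1 returns $(\pi,y)$ such that $|y_j-v^j_\pi(s_0)|\le\epsilon'$ for all $j$, and*
$$y_0+\sum_{j=1}^m\lambda_j(y_j-b_j)\ \ge\ \min\Big\{2H,\ \sup_{\pi'}L(\pi',\lambda)\Big\}-2W\epsilon' .$$

**Theorem 3.** *Let $\epsilon,\delta\in(0,1]$, and suppose Assumption 1 holds with*
$$\omega\le\frac{\omega_0}{1+\sqrt{\tilde d}}=\frac{\epsilon\zeta(1-\gamma)^3}{\tilde O(\sqrt d)}.$$
*With probability at least $1-\delta$, Algorithm 1 returns a feasible mixture $\bar\pi$ with $v^0_{\bar\pi}(s_0)\ge\mathrm{OPT}-\epsilon$. It makes $\tilde O\big(md^2\zeta^{-2}\epsilon^{-2}(1-\gamma)^{-8}\big)$ local-access queries.*

**Remark 1:** The exponents of $d$, $\zeta$ and $\epsilon$ in the query bound match the lower bound of Liu et al. (2025) for linear CMDPs. We do not claim that the dependence on the horizon or on $m$ is optimal.

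**Remark 2:** No feasible starting policy is needed. The algorithm may run infeasible policies in the simulator.

## 7 Relaxed-feasibility is hard when $\omega$ is comparable to $\zeta$

**Theorem 4.** *For each integer $J\ge1$ there is a constant $C(J)$ with the following property. For all $d\ge2$ and $\zeta\in[d^{-J},1/8]$, there is a family of CMDPs with zero reward, one constraint, $\gamma=1/2$ and Slater's constant $\zeta$, satisfying Assumption 1 with $B=2$ and $\omega=C(J)\zeta$. Any planner that achieves constraint violation at most $1/8$ with probability at least $1/2$ on every member needs at least*
$$\tfrac12\big\lfloor e^{\sqrt{d-1}/4}\big\rfloor-16$$
*queries in the worst case, even with a generative model.*

The proof is in Appendix C.

**Remark 1:** Take $\zeta=d^{-J}$, so that $\omega\sqrt d$ tends to zero polynomially. If all policies were realizable with this $\omega$, running CAPI-QPI-Plan on $c_1$ would achieve violation $1/8$ with polynomially many queries (Weisz et al., 2022, Theorem 1.2). At equal misspecification, the two assumptions therefore have very different query complexities.

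**Remark 2:** For fixed $\gamma$ and $\epsilon$, Theorems 3 and 4 locate the tolerable ratio $\omega/\zeta$ within a factor $\tilde O(\sqrt d)$. The hard family has $\exp(\Theta(\sqrt d))$ actions, which Theorem 3 permits because its query bound does not involve $|\mathcal A|$.

## 8 A discussion on memory and computation

Each returned policy is described by at most $\tilde d$ feature vectors and $K\tilde d$ regression targets, or $\tilde O(d^2+dH)$ numbers. The last step of Algorithm 1 is a matrix game against the $m+1$ vertices of $\Lambda$, so a mixture of $m+1$ policies suffices.

Respond uses a number of arithmetic operations polynomial in its query count, $d$, $m$ and $|\mathcal A|$. For one constraint, the outer loop is bisection. Exact centroids are expensive when $m$ is large, and Theorem 3 counts only queries. The anchors and witnesses appear only in the analysis.

## 9 Conclusion

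Features that represent the feasible policies of a CMDP represent all its policies, with a worst-case inflation of order $\zeta^{-1}(1-\gamma)^{-2}$ for any number of constraints. Planning remains query-efficient when the misspecification is small relative to $\zeta$, and can become intractable otherwise. The exact dependence of this threshold on the dimension and the horizon remains open, as does its behaviour with few actions.

## A Extending realizability beyond the feasible policies

### A.1 Reduction to a linear functional

The set $\mathcal R$ is convex, symmetric and compact in the product topology of $\mathbb R^{\mathcal S\times\mathcal A}$. By the separation theorem, $q\in\kappa\mathcal R$ holds as soon as $\ell(q)\le\kappa$ for every finitely supported linear functional $\ell$ with $\sup_{\mathcal R}|\ell|\le1$.

Fix such an $\ell$, and define the finite signed measure $\rho=\gamma\sum_{s,a}\ell(s,a)P(\cdot|s,a)$. For any two policies, $\ell(q^\xi_{\pi'}-q^\xi_{\pi''})=\rho(v^\xi_{\pi'}-v^\xi_{\pi''})$. If $\pi',\pi''$ are feasible and $\|\xi\|_1\le1$, Assumption 1 gives
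$$|\ell(q^\xi_{\pi'})|\le1,\qquad|\rho(v^\xi_{\pi'}-v^\xi_{\pi''})|\le2.\tag{2}$$

Fix also the target policy $\pi$. For $p\in[0,1]^{\mathcal S}$, let
$$\pi_p(\cdot|s)=(1-p(s))\pi(\cdot|s)+p(s)\sigma(\cdot|s).$$
We abbreviate $\pi_p$ to $p$ in subscripts and in $u(p)$. Define the gain from switching,
$$D^\xi_p(s)=q^\xi_p(s,\sigma)-q^\xi_p(s,\pi).$$
It is linear in $\xi$ and satisfies $|D^\xi_p|\le H\|\xi\|_1$. Subtracting Bellman equations gives the performance difference identity
$$v^\xi_{p'}-v^\xi_p=(I-\gamma P_{p'})^{-1}\big[(p'-p)D^\xi_p\big].\tag{3}$$

We give $[0,1]^{\mathcal S}$ the product topology. Dominated convergence in the discounted series shows that $u(p)$, $D^\xi_p(s)$ and $\mu_p(p\mathbf 1_E)$, for any fixed $E\subseteq\mathcal S$, are continuous in $p$.

### A.2 The anchor policy

The first lemma turns control of an average of the constraints into control of each one. It uses the map of Nash (1951).

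**Lemma 2.** *Let $F:[0,1]^{\mathcal S}\times\Theta\to[0,1]^{\mathcal S}$ be continuous. Suppose that $p=F(p,\theta)$ implies $\langle\theta,u(p)\rangle\ge t$. Then some $(p,\theta)$ satisfies $p=F(p,\theta)$ and $u_j(p)\ge t$ for all $j$.*

*Proof.* Put $x_j(p)=\max\{t-u_j(p),0\}$. By the Schauder–Tychonoff theorem, the continuous map
$$(p,\theta)\mapsto\Big(F(p,\theta),\ \frac{\theta+x(p)}{1+\|x(p)\|_1}\Big)$$
has a fixed point. At that point, $\|x(p)\|_1\theta=x(p)$. If $x(p)\ne0$, then $\theta$ is supported on indices with $u_j(p)<t$, which contradicts the hypothesis. ∎

**Lemma 3.** *Let $\beta:\mathcal S\to(0,\infty)$ be bounded, with $\mu_\sigma(\beta)\le\zeta/2$. There exist $p$ and $\theta^\circ\in\Theta$ such that $u(p)\ge\zeta/2$ and $(1-p)D^{\theta^\circ}_p=\beta$ on $\{p>0\}$.*

*Proof.* Take $F(p,\theta)=1-\beta/\max\{\beta,D^\theta_p\}$. If $p=F(p,\theta)$, then $(1-p)D^\theta_p\le\beta$, with equality wherever $p>0$. By (3) with $p'\equiv1$,
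$$\langle\theta,u(p)\rangle=\langle\theta,u(\sigma)\rangle-\mu_\sigma\big((1-p)D^\theta_p\big)\ge\zeta/2 .$$
Now apply Lemma 2. ∎

### A.3 A dominant combination of the constraints

Let $C_0=384$. The next lemma is a signed analogue of the competitive optimality of log-optimal portfolios (Bell and Cover, 1980), and is in the spirit of Nikishin's (1970) factorization theorem.

**Lemma 4.** *Let $\bar\nu$ be a probability measure on $\mathcal S$, let $D:\mathcal S\to\mathbb R^m$ be bounded, and write $D^\xi=\langle\xi,D\rangle$. Suppose that $\Phi(\xi)=\int\ln|D^\xi|\,d\bar\nu$ is finite for some $\xi$. Then there is a $\xi$ with $\|\xi\|_1\le1$ such that*
$$\bar\nu\big(|D^\theta|>C_0|D^\xi|\big)\le1/8\qquad\text{for every }\theta\in\Theta .$$

*Proof.* By Fatou's lemma, $\Phi$ is upper semicontinuous on the unit $\ell_1$ ball. Let $\xi$ be a maximizer. Its value is finite, so $D^\xi\ne0$ almost everywhere.

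Let $X$ be a standard Cauchy variable and $t=1/128$. We use the classical integrals $\mathbb E\ln|a+bX|=\frac12\ln(a^2+b^2)$ and $\mathbb E\sqrt{|X|}=\sqrt2$. Since $\|\xi+tX\theta\|_1\le1+t|X|$, scaling and maximality give
$$\Phi(\xi+tX\theta)\le\Phi(\xi)+\ln(1+t|X|)\le\Phi(\xi)+\sqrt{t|X|}.$$
Take expectations. The order of integration can be exchanged because the integrand is bounded above by an integrable function of $X$. We obtain
$$\int\tfrac12\ln\Big(1+t^2\big(D^\theta/D^\xi\big)^2\Big)\,d\bar\nu\le\sqrt{2t}=\tfrac18 .$$
The integrand is nonnegative, and it exceeds $\frac12\ln10>1$ wherever $|D^\theta|>384|D^\xi|$. ∎

### A.4 The feasible witness

**Lemma 5.** *Let $u(p)\ge\zeta/2$, $E\subseteq\mathcal S$, $\theta^\circ\in\Theta$ and $M>0$. Suppose that*

1. *$(1-p)D^{\theta^\circ}_p\ge\zeta/(2M)$ on $E$;*
2. *$\mu_{p'}(p'\mathbf 1_E)\le M$ whenever $\pi_{p'}$ is feasible.*

*Then, for every bounded $g$, the function $h=(I-\gamma P_p)^{-1}[p\mathbf 1_Eg]$ satisfies*
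$$|\rho(h)|\le\frac{64C_0M}{\zeta}\big(\|g\|_\infty+\gamma\|h\|_\infty\big).$$

*Proof.* Write $D=D_p$ and $\tau=\zeta/(2M)$.

*Step 1: a stopping measure.* For $k\in[0,1]^{\mathcal S}$ and bounded $w$, let $\Gamma_kw$ be the unique bounded solution $x$ of
$$x=kw+(1-k)\gamma P_px .$$
The right side is a contraction in $x$ that preserves the ball of radius $\|w\|_\infty$. Hence $\|\Gamma_kw\|_\infty\le\|w\|_\infty$.

Take $k=p\mathbf 1_E$. Expanding $\Gamma_k$ as a series shows that $\rho(\Gamma_kw)=\nu(w)$ for a finite signed measure $\nu$ supported on $E$. Since $h=kg+\gamma P_ph$, we have $h=\Gamma_k(g+\gamma P_ph)$. It therefore suffices to prove $\|\nu\|_1\le64C_0M/\zeta$. We may assume $\nu\ne0$.

*Step 2: discarding a quarter of the mass.* Apply Lemma 4 with $\bar\nu=|\nu|/\|\nu\|_1$. Its hypothesis holds because $D^{\theta^\circ}\ge\tau$ on $E$. For the resulting $\xi$, let $E'=\{s\in E:D^{\theta^\circ}\le C_0|D^\xi|\}$. By the first hypothesis,
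$$C_0|D^\xi|\ge\frac{\tau}{1-p}\ge\tau\quad\text{on }E'.\tag{4}$$
For $\theta\in\Theta$, define
$$\chi_\theta=\frac{C_0|D^\xi|}{\max\{C_0|D^\xi|,|D^\theta|\}}\ \text{ on }E',\qquad\chi_\theta=0\ \text{ elsewhere}.$$
Then $\chi_\theta|D^\theta|\le C_0|D^\xi|$. The conclusion of Lemma 4, used for $\theta^\circ$ and for $\theta$, gives $\bar\nu(\chi_\theta\ne1)\le1/4$.

Let $w=\operatorname{sign}\nu$ and $h_\theta=\Gamma_{p\chi_\theta}w$. Rearranging the defining equation gives $h_\theta=\Gamma_kw'$, where $w'=\chi_\theta w+(1-\chi_\theta)\gamma P_ph_\theta$. We have $|w'|\le1$ everywhere, and $w'=w$ where $\chi_\theta=1$. Hence
$$\rho(h_\theta)=\nu(w')\ge\|\nu\|_1/2.\tag{5}$$

*Step 3: adding $h_\theta$ to a value function.* Let $t_0=\tau/(8C_0)=\zeta/(16C_0M)$. For $0<t\le t_0$, define
$$e_{\theta,t}=\frac{t\,p\,\chi_\theta\,(w-\gamma P_ph_\theta)}{D^\xi+t\gamma(P_\sigma-P_\pi)h_\theta}\ \text{ on }E',\qquad e_{\theta,t}=0\ \text{ elsewhere}.$$
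By (4), the second term in the denominator has absolute value at most $2t\le|D^\xi|/4$. Using (4) again, on $E'$ we have
$$|e_{\theta,t}|\le\frac{4tp\chi_\theta}{|D^\xi|}\le\frac{p(1-p)}2.\tag{6}$$
Thus $p'=p+e_{\theta,t}$ belongs to $[0,1]^{\mathcal S}$ and satisfies $p'\ge p/2$.

Apply the Bellman operator of $\pi_{p'}$, for the combination $\xi$, to $v^\xi_p+th_\theta$. The result is
$$v^\xi_p+t\gamma P_ph_\theta+e_{\theta,t}\big(D^\xi+t\gamma(P_\sigma-P_\pi)h_\theta\big)=v^\xi_p+th_\theta,$$
because $h_\theta-\gamma P_ph_\theta=p\chi_\theta(w-\gamma P_ph_\theta)$. Consequently,
$$v^\xi_{p'}=v^\xi_p+th_\theta.\tag{7}$$
Moreover, (6) gives $|e_{\theta,t}D^\theta|\le4C_0tp\mathbf 1_E\le8C_0tp'\mathbf 1_E$. By (3),
$$\langle\theta,u(p')\rangle\ge\zeta/2-8C_0t\,\mu_{p'}(p'\mathbf 1_E).\tag{8}$$

*Step 4: making the witness feasible.* For arbitrary $p'\in[0,1]^{\mathcal S}$, put
$$t(p')=\frac{\zeta}{16C_0\max\{M,\mu_{p'}(p'\mathbf 1_E)\}}\in(0,t_0],\qquad F(p',\theta)=p+e_{\theta,t(p')}.$$
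The map $F$ is continuous, since $E'$ is fixed and $\chi_\theta,h_\theta$ are bounded and pointwise continuous in $\theta$. By (8), $p'=F(p',\theta)$ implies $\langle\theta,u(p')\rangle\ge0$.

Lemma 2 provides such a pair $(p',\theta)$ with $\pi_{p'}$ feasible. The second hypothesis then gives $t(p')=t_0$. Combining (2), (7) and (5),
$$2\ge\rho(v^\xi_{p'}-v^\xi_p)=t_0\,\rho(h_\theta)\ge t_0\|\nu\|_1/2 .$$
Therefore $\|\nu\|_1\le4/t_0=64C_0M/\zeta$. ∎

### A.5 Proofs of the results in Section 4

**Proof of Theorem 1.** Apply Lemma 3 with $\beta\equiv\zeta/(2H)$. The hypotheses of Lemma 5 hold with $E=\{p>0\}$ and $M=H$. Since $p\equiv0$ corresponds to $\pi$, identity (3) gives
$$v^j_p-v^j_\pi=(I-\gamma P_p)^{-1}[pD^j_0].$$
Both this function and $D^j_0$ are bounded by $H$ in absolute value. By (2) and Lemma 5,
$$\ell(q^j_\pi)=\ell(q^j_p)-\rho(v^j_p-v^j_\pi)\le1+128C_0H^2/\zeta .$$
Since $128C_0\le C_1$, Section A.1 completes the proof. ∎

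**Proof of Theorem 2.** Define
$$y(s)=\Delta+v^f_*(s)-q^f_*(s,\sigma)\in[\Delta,2H],\qquad Z=G+H\Delta .$$
Both $v^f_*-v^f_\pi$ and $q^f_*-q^f_\pi$ take values in $[0,\Delta]$, so $|D^f_0|\le y$.

If $\pi_{p'}$ is feasible, the performance difference identity against an optimal policy gives
$$G\ge\mu_{p'}\big(v^f_*-q^f_*(\cdot,\pi_{p'})\big)\ge\mu_{p'}\big(p'(y-\Delta)\big).$$
Hence $\mu_{p'}(p'y)\le Z$. In particular, $\mu_\sigma(y)\le Z$, so Lemma 3 applies with $\beta=\zeta y/(2Z)$.

Partition $\{p>0\}$ into the sets $E_i=\{p>0,\ 2^i\Delta\le y<2^{i+1}\Delta\}$, for $i\ge0$. At most $\log_2(4H/\Delta)$ of them are nonempty. Each $E_i$ satisfies both hypotheses of Lemma 5 with $M_i=Z/(2^i\Delta)$.

Let $g_i=\mathbf 1_{E_i}D^f_0$ and $h_i=(I-\gamma P_p)^{-1}[pg_i]$. Then
$$\|g_i\|_\infty+\gamma\|h_i\|_\infty\le(1+\gamma H)2^{i+1}\Delta=H2^{i+1}\Delta .$$
Lemma 5 gives $|\rho(h_i)|\le128C_0HZ/\zeta$. By (3), $\sum_ih_i=v^f_p-v^f_\pi$. Summing over $i$ and using $\ell(q^f_p)\le1$ proves the theorem. ∎

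**Proof of Proposition 1.** Take zero reward, two actions, states $s_0,x_1,x_2,z$, and two absorbing states. Payments refer to $c_1$.

- At $s_0$, $x_1$ and $x_2$, action 1 pays 1 and moves uniformly to $\{x_1,x_2\}$.
- At $x_1$, action 2 pays 0 now and forever, through an absorbing state. At $x_2$, it pays $1/2$ now and forever.
- At $s_0$, action 2 pays 0 and moves to $z$.
- At $z$, action $i$ pays 0 and moves to $x_i$.

Set $b_1=H-\zeta$, so that always playing action 1 has slack $\zeta$. Use indicator features, except that $(z,1)$ and $(z,2)$ share a coordinate. The best uniform error for $q^1_\pi$ is $\gamma|v(x_1)-v(x_2)|/2$, where $v=v^1_\pi$. It is attained with weight norm at most $B=4H$.

Let $\pi$ be feasible and put $g=H-(v(x_1)+v(x_2))/2$. Action 1 has value $Q=H-\gamma g$ at $s_0,x_1,x_2$. We have $v(s_0)\le\max\{Q,\gamma^2H/2\}$, so feasibility forces $Q\ge H-\zeta\ge H/2$. Thus $\gamma g\le\zeta$.

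The two numbers $Q-v(x_i)$ are nonnegative and sum to $2g/H$. The error is therefore at most $\gamma g/H\le\zeta/H$. For the policy that always plays action 2, it equals $\gamma H/4$. ∎

## B Strict-feasibility

### B.1 The accuracy of the estimates

The following facts are due to Weisz et al. (2022). We include proofs of the forms we need.

**Lemma 6.**

1. *The list $\mathcal C$ has length at most $\tilde d$.*
2. *Let $q\in\kappa\mathcal R$. If the regression targets on a prefix of $\mathcal C$ are within $\eta$ of $q$, then the prediction at any pair covered by that prefix has error at most $\kappa\omega+\kappa\sqrt\alpha B+(\kappa\omega+\eta)\sqrt{\tilde d}$.*
3. *Conditionally on the past, with probability at least $1-\delta'$, a measurement of $\pi_k$ from a pair $z$ is either abandoned or accurate. Here accurate means within $\eta$ of $q^j_{\pi'}(z)$, for every $j$ and every policy $\pi'$ that agrees with $\pi_k$ on the current cover.*

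*Proof.* (1) Each appended pair at least doubles $\det V(\mathcal C)$. With $x=|\mathcal C|/d$, the trace bound gives
$$2^x\le1+x/\alpha\le e^{x/4}(1+4/\alpha).$$
Hence $x\le4\ln(1+4/\alpha)$.

(2) Let $w$ represent $q$, and write the targets as $\langle\phi(z_i),w\rangle+e_i$, where $|e_i|\le\kappa\omega+\eta$. Let $V$ be the matrix of the prefix. The fitted weight differs from $w$ by $V^{-1}(\sum_i\phi(z_i)e_i-\alpha w)$. Apply Cauchy–Schwarz, using $\|\sum_i\phi(z_i)e_i\|_{V^{-1}}\le\|e\|_2$ and $\|\alpha w\|_{V^{-1}}\le\sqrt\alpha\|w\|_2$.

(3) Consider $n$ independent rollouts, each stopped if it leaves the cover, and let $p$ be the probability of leaving. If $p>\eta/(3H)$, the measurement is completed with probability at most $e^{-n\eta/(3H)}\le\delta'$. Otherwise, the expected stopped return is within $Hp+H\gamma^T\le2\eta/3$ of $q^j_{\pi'}(z)$ for every such $\pi'$. By Hoeffding's inequality, all $m+1$ sampling errors are at most $\eta/3$ with probability at least $1-\delta'$. ∎

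### B.2 Proof of Lemma 1

A call completes at most $(K+1)(\tilde d+1)$ measurements and abandons at most $\tilde d$. By Lemma 6 and a union bound, all stored entries in all calls are accurate with probability at least $1-\delta$. We work on this event. The first claim follows from $\eta\le\epsilon'$.

Fix a call, let $\mathcal X$ be its final cover, and omit the superscript $f$. Let $\pi_*$ be a deterministic optimal policy for $f$. Define $\tilde\pi_k$ to equal $\pi_k$ on $\mathcal X$ and $\pi_*$ elsewhere. Every entry of row $k$ is accurate for $\tilde\pi_k$.

Suppose first that $L(\tilde\pi_k,\lambda)\le2H$ for all $k$. We prove by induction that
$$\|v_*-v_{\tilde\pi_k}\|_\infty\le\Delta_k.\tag{9}$$
This holds for $k=0$. Assume it holds for some $k<K$.

We have $L(\pi',\lambda)=Wv_{\pi'}(s_0)-\langle\lambda,b\rangle$ for every $\pi'$, and $L(\pi',\lambda)\ge0$ when $\pi'$ is feasible. Every feasible $\pi'$ therefore satisfies
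$$v_*(s_0)-v_{\pi'}(s_0)\le\Delta_k+2H/W\le\Delta_k+\zeta .$$
Since $W\le3H/\zeta$, we also have $\Delta_k>\epsilon'\ge\epsilon\zeta/(30H)$. Theorem 2 with $G=\Delta_k+\zeta$ gives $q_{\tilde\pi_k}\in\kappa_k\mathcal R$, where
$$\kappa_k\le1+\frac{32C_1H^2\iota\Delta_k}{\epsilon\zeta}\le\frac{33C_1H^2\iota\Delta_k}{\epsilon\zeta}\le\frac{\Delta_k}{32H\omega_0}.$$
By Lemma 6(2), on $\mathcal X\times\mathcal A$,
$$|Q_k-q_{\tilde\pi_k}|\le2\kappa_k\omega_0+\eta\sqrt{\tilde d}\le\frac{\Delta_k}{8H}.$$
The update (1) now implies, for $s\in\mathcal X$,
$$q_{\tilde\pi_k}(s,\tilde\pi_{k+1})\ge v_{\tilde\pi_k}(s),\qquad q_{\tilde\pi_k}(s,\tilde\pi_{k+1})\ge q_{\tilde\pi_k}(s,\pi_*)-\frac{\Delta_k}{2H}.$$
Both inequalities also hold outside $\mathcal X$, where $\tilde\pi_k$ and $\tilde\pi_{k+1}$ equal $\pi_*$. The first gives $v_{\tilde\pi_{k+1}}\ge v_{\tilde\pi_k}$ by policy improvement. The second then gives
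$$v_{\tilde\pi_{k+1}}(s)\ge q_{\tilde\pi_k}(s,\tilde\pi_{k+1})\ge v_*(s)-\gamma\Delta_k-\frac{\Delta_k}{2H}=v_*(s)-\Delta_{k+1}.$$
This proves (9), and hence $L(\tilde\pi_K,\lambda)\ge\sup_{\pi'}L(\pi',\lambda)-W\epsilon'$.

If our supposition fails, some $\tilde\pi_k$ has Lagrangian value above $2H$. In either case, some $k$ satisfies
$$L(\tilde\pi_k,\lambda)\ge\min\Big\{2H,\sup_{\pi'}L(\pi',\lambda)\Big\}-W\epsilon' .$$
The estimate of this value from $y_k(0)$ has error at most $W\epsilon'$, and Respond selects the largest estimate. ∎

### B.3 Proof of Theorem 3

We work on the event of Lemma 1.

*The queried multipliers.* Mixing feasible mixtures with $\sigma$, with weight $\epsilon/(2H)$ on $\sigma$, shows that for $\lambda\in\Lambda$,
$$\sup_{\pi'}L(\pi',\lambda)\ge\mathrm{OPT}-\epsilon/2+(\epsilon/U)\|\lambda\|_1 .$$
The right side is at most $2H$. Lemma 1 therefore gives
$$\hat L_i(\lambda^i)\ge\mathrm{OPT}-\epsilon/2-2W\epsilon'.\tag{10}$$

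*All multipliers.* A closed half-space containing the centroid of a convex body contains at least a $1/e$ fraction of its volume (Grünbaum, 1960). Put $t=\epsilon'/(2H)$. The set remaining after the last cut has volume at most $(1-1/e)^N\operatorname{vol}(\Lambda)<t^m\operatorname{vol}(\Lambda)$.

For any $\lambda\in\Lambda$, the set $(1-t)\lambda+t\Lambda\subseteq\Lambda$ must therefore contain a point $\lambda'$ removed at some step $i$. This point satisfies $\hat L_i(\lambda')\ge\hat L_i(\lambda^i)$. The slopes of $\hat L_i$ lie in $[-H,H]$, because $0\le b_j+\epsilon/U\le b_j+\zeta\le H$. Since $\|\lambda-\lambda'\|_1\le2tU$, inequality (10) yields
$$\max_i\hat L_i(\lambda)\ge\mathrm{OPT}-\epsilon/2-3W\epsilon' .$$
By the minimax theorem, the same bound holds for $\sum_ix_i\hat L_i(\lambda)$ throughout $\Lambda$. Replacing estimates by true values costs another $W\epsilon'$. Thus
$$v^0_{\bar\pi}(s_0)+\langle\lambda,u(\bar\pi)\rangle-(\epsilon/U)\|\lambda\|_1\ge\mathrm{OPT}-0.9\epsilon\qquad\text{for all }\lambda\in\Lambda.\tag{11}$$

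*Optimality and feasibility.* Taking $\lambda=0$ proves the reward bound. Suppose that the largest violation $z=\max_j(-u_j(\bar\pi))$ is positive. Placing weight $U$ on that constraint in (11) gives $v^0_{\bar\pi}(s_0)>\mathrm{OPT}+Uz$. Mixing $\bar\pi$ with $\sigma$, with weight $z/(z+\zeta)$ on $\sigma$, restores feasibility and loses at most $Hz/\zeta<Uz$ in reward. This contradicts the definition of $\mathrm{OPT}$.

*Queries.* There are at most $N(K+2)(\tilde d+1)$ measurements, each using at most $nT$ queries. The bound follows from $N=\tilde O(m)$, $K=\tilde O(H)$, $T=\tilde O(H)$ and $n=\tilde O(dH^6\zeta^{-2}\epsilon^{-2})$. ∎

## C The lower bound

We prove Theorem 4. Write $d_0=d-1$ and $A=\lfloor e^{\sqrt{d_0}/4}\rfloor$.

### C.1 Two ingredients

By Hoeffding's inequality and a union bound, there are vectors $g_1,\dots,g_A\in\{\pm1\}^{d_0}$ whose correlations $t_{aa'}=\langle g_a,g_{a'}\rangle/d_0$ satisfy $|t_{aa'}|\le d_0^{-1/4}$ for $a\ne a'$.

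Next, let $h(t)$ be $5t/4$ clipped to $[-1/8,1/8]$. The function $(h(t)-5t/4)/t^{4J}$ vanishes near zero and so extends continuously to $[-1,1]$. Choose a polynomial $R$ that approximates it within $1/16$. Then
$$F(t)=\tfrac34+\tfrac54t+t^{4J}R(t)\in\big[\tfrac9{16},\tfrac{15}{16}\big]\qquad\text{for }|t|\le1 .$$

Write $F(t)=\sum_kF_kt^k$, and choose $n\ge\deg F$ with $\sum_k|F_k|k^2/n\le1/16$. Both $R$ and $n$ depend only on $J$. For $z\in\{\pm1\}^n$, define $\hat F(z)$ by replacing each $t^k$ with the average of all products of $k$ distinct coordinates of $z$. If the coordinates are independent with mean $t$, then $\mathbb E\hat F(z)=F(t)$.

Among $k$ independent uniform indices, a repetition has probability at most $k^2/(2n)$. Hence $\hat F(z)$ is within $1/16$ of $F(\frac1n\sum_lz_l)$, and $\hat F(z)\in[1/2,1]$.

### C.2 The CMDPs

Let $\mathcal Y=(\{1,\dots,d_0\}\times\{\pm1\})^n$. For $y=(i_l,e_l)_{l\le n}\in\mathcal Y$ and an action $a\in\{1,\dots,A\}$, set
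$$\psi(y,a)=\hat F\big((e_l\,g_a(i_l))_{l\le n}\big).$$
Let $\nu_0$ be uniform on $\mathcal Y$. Let $\nu_a$ draw the indices $i_l$ independently and uniformly, and set $e_l=g_a(i_l)$. Then
$$\nu_a\le2^n\nu_0,\qquad\mathbb E_{\nu_a}\psi(\cdot,a')=F(t_{aa'}),\qquad\mathbb E_{\nu_0}\psi(\cdot,a')=\tfrac34.\tag{12}$$

The states are $s_0$, the elements of $\mathcal Y$, and an absorbing state $\bot$ that pays nothing. Payments refer to $c_1$. Each member of the family has one special action $a^*$.

- At $s_0$, every action pays 0 and draws the next state from $\nu_0$.
- At $y$, an action $a\ne a^*$ pays 0. It draws the next state from $\nu_a$ with probability $\psi(y,a)$, and otherwise moves to $\bot$.
- At $y$, the action $a^*$ pays $\psi(y,a^*)$ and moves to $\bot$.

The function $v_*(y)=\psi(y,a^*)$ solves the Bellman optimality equation for $c_1$. Indeed, for $a\ne a^*$, (12) gives
$$q_*(y,a)=\tfrac12\psi(y,a)F(t_{aa^*})\le\tfrac12\le\psi(y,a^*).$$
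It follows that $v_*(s_0)=3/8$. Set $b_1=3/8-\zeta$, so that Slater's constant is $\zeta$.

### C.3 Feasible policies are realizable

Define
$$\phi(y,a)=\frac{\psi(y,a)}{\sqrt2}\Big(1,\frac{g_a}{\sqrt{d_0}}\Big),\qquad\phi(s_0,a)=\frac{(1,0)}{\sqrt2},\qquad\phi(\bot,a)=0 .$$
The weight $w=\sqrt2\,\big(\frac38,\frac58g_{a^*}/\sqrt{d_0}\big)$ has norm at most 2, and
$$\langle\phi(y,a),w\rangle=\psi(y,a)\big(\tfrac38+\tfrac58t_{aa^*}\big).$$
It represents $q_*$ exactly at $s_0$, at $\bot$ and at the action $a^*$. Elsewhere the error is at most $d_0^{-J}\|R\|_\infty\le2^J\|R\|_\infty\zeta$, with the norm taken over $[-1,1]$.

A feasible policy satisfies $\frac12\mathbb E_{\nu_0}(v_*-v^1_\pi)\le\zeta$. The integrand is nonnegative, so the density bound in (12) gives $0\le q_*-q^1_\pi\le2^n\zeta$ at every pair. The zero reward is represented by the zero weight. Assumption 1 therefore holds with $C(J)=2^n+2^J\|R\|_\infty$.

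### C.4 Finding the special action

Consider the reference model in which no action is special. Run a planner with query budget $Q$ in this model, and let $\hat\pi$ be its output. Draw $a^*$ uniformly and independently. The features and the threshold do not depend on $a^*$. The run in the model with special action $a^*$ can thus be coupled to the reference run until $a^*$ is queried, an event of probability at most $Q/A$.

The value of $\hat\pi$ in the model with special action $a^*$ is at most
$$\sum_{t\ge0}2^{-t}\Pr(\hat\pi\text{ plays }a^*\text{ at time }t\text{ in the reference model}).$$
These bounds sum to 2 over $a^*$, so at most 16 of them reach $1/8$. Since $b_1\ge1/4$, a violation of at most $1/8$ requires a value of at least $1/8$.

The average success probability is therefore at most $(Q+16)/A$. For this to reach $1/2$, we need $Q\ge A/2-16$. ∎
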